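# Determinizing the Encoder of a Variational MDP: Tight Bounds on the Local Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational abstractions of Markov decision processes are trained with a stochastic encoder, but their bisimulation guarantees are stated for a deterministic one, obtained by taking the mode. We ask how much the passage from one to the other must cost. The mode can turn an arbitrarily small transition loss into a nearly maximal one. We give a rounding procedure that turns any stochastic model with $N$ latent states and local loss $\varepsilon$ into a deterministic one with loss at most $3\varepsilon+4\sqrt{\varepsilon\ln N}$. We prove that the order $\min(1,\sqrt{\varepsilon\ln N})$ is optimal, even if the deterministic model may have any finite number of states. Stochastic encoders therefore give certificates that no deterministic encoder can match. The dependence on $N$ disappears for the loss that is estimated from samples, where doubling the number of latent bits limits the cost to a factor of four. Finally, every variational model of rate $\mathbf R$ can be determinized so that this loss is $O(\mathbf R)$.

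## 1 Introduction

A policy learned by reinforcement learning (RL) in a continuous environment can be verified by model checking a finite *latent model* of that environment. Delgrange, Nowé, and Pérez (2022), building on the DeepMDPs of Gelada et al. (2019), showed that the conclusions transfer to the environment when two *local losses* are small. They learn the latent model with a variational autoencoder, and call the result a VAE-MDP.

Two encoders occur in this method. Training produces a *stochastic* encoder, which maps a state to a distribution over latent states. The guarantees concern a *deterministic* encoder, taken to be the mode of that distribution, and no bound connects the two. The same authors later listed this step among the drawbacks of VAE-MDPs, and avoided it by changing the autoencoder (Delgrange, Nowé, and Pérez 2023).

We ask whether the step can be carried out safely at all: *does a stochastic latent model with small local losses yield a deterministic one with small local losses?* The difficulty is that the encoder appears on both sides of a transition. It determines what the model knows and also what the model has to predict, so the loss is not linear in the encoder and sampling does not preserve it.

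Our main result determines the worst-case cost up to a universal constant. Starting from $N$ latent states and loss $\varepsilon$, the best deterministic loss that can be guaranteed is
$$\Theta\big(\min\{1,\sqrt{\varepsilon\ln N}\}\big).$$
The upper bound (Thm. 3.3) uses no extra latent states and no access to the environment. The lower bound (Thm. 3.4) holds against deterministic models of every finite size.

We then show that the two quantities handled in practice behave better. The sample-based upper bound on the transition loss survives determinization up to a factor of four (Thm. 3.5). The *rate* $\mathbf R$ in the variational objective yields a deterministic model whose sample-based loss is at most $56\,\mathbf R$ (Thm. 4.1). By comparison, Pinsker's inequality gives order $\sqrt{\mathbf R}$, and only for the stochastic encoder.

**Other related work.** Stochastic encoders appear as soft aggregations and soft homomorphisms (Singh, Jaakkola, and Jordan 1995; Sorg and Singh 2009). Those works bound value errors and do not convert soft abstractions into hard ones. The closest results we know compare approximate bisimulations with approximate quotients. Kiefer and Tang (2021) show that merging $\varepsilon$-bisimilar states can create a constant error, and give merging algorithms whose error bound grows with the number of iterations. Spork et al. (2024) show that having bisimilar $\varepsilon$-quotients is strictly stronger than being $\varepsilon$-bisimilar. Both concern uniform errors on discrete chains. We obtain matching bounds for stationary averages on general spaces.

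Our rounding procedures use correlated sampling (Kleinberg and Tardos 2002), in its exponential-race form (Moulton and Jiang 2018; Li and Anantharam 2021). Thm. 3.3 combines the exponential-shift clustering of Miller, Peng, and Xu (2013) with the Gibbs weights of rate-distortion theory (Blahut 1972). The lower bound uses the spectral gap of the free group (Kesten 1959), with a test function of the kind used for profinite actions by Ozawa and Popa (2010). Thm. 4.1 is related in spirit to common information (Gács and Körner 1973) and to the comparison of stochastic and deterministic *natural latents* (Wentworth and Lorell 2025). Those are static problems, with errors measured by entropy.

## 2 Background

We write $\mathcal P(X)$ for the set of probability measures on $X$, and $g_*\nu$ for the image of a measure $\nu$ under a map $g$. All maps are Borel, and entropies are in nats.

**Discrepancy measures.** We use the total variation distance $d_{TV}$, the Kullback-Leibler divergence $D_{KL}$, and the Wasserstein distance $W_d$ with ground distance $d$. Pinsker's inequality states that $2d_{TV}^2\le D_{KL}$.

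**Markov decision processes.** An MDP $\mathcal M=\langle\mathcal S,\mathcal A,\mathbf P,\mathcal R,\ell\rangle$ has a standard Borel state space, a finite action set, a transition kernel, rewards in $[-\frac12,\frac12]$, and a labeling $\ell$ with finitely many values. Continuous actions can be treated by fixing an action embedding and absorbing it into $\mathbf P$ and $\mathcal R$. Throughout, we fix a memoryless policy $s\mapsto\pi_s\in\mathcal P(\mathcal A)$ and a stationary distribution $\xi$ of the chain it induces. Our upper bounds do not need ergodicity.

**Bisimulation.** For a labeled Markov chain with kernel $\mathbf Q$ and a discount $\gamma\in[0,1)$, the bisimulation pseudometric $\tilde d\le1$ satisfies
$$\tilde d(s,t)=\max\big\{\mathbf 1[\ell(s)\ne\ell(t)],\ \gamma W_{\tilde d}(\mathbf Q(\cdot\mid s),\mathbf Q(\cdot\mid t))\big\}.$$
Two chains are compared in their disjoint union.

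**Correlated sampling.** Let $Z$ be finite, and let $\omega=(\omega_z)_{z\in Z}$ be independent exponential variables of mean one. For $u\in\mathcal P(Z)$, put
$$\operatorname{pick}_\omega(u)=\arg\min_z\ \omega_z/u(z).$$
This is the Gumbel-max trick, so $\operatorname{pick}_\omega(u)$ has law $u$. We will reuse one draw of $\omega$ for many distributions. The following facts are standard.

**Lemma 2.1.** *The probability that $\operatorname{pick}_\omega(u)\ne\operatorname{pick}_\omega(v)$ is (i) at most $2d_{TV}(u,v)$, and (ii) at most $t$ if $u$ and $v$ have the same support and, on it, $\ln(v/u)$ ranges in an interval of length $t$.*

All proofs are given in the Appendix.

## 3 Latent Space Models with Stochastic Encoders

A *latent model* consists of a finite MDP $\langle Z,\mathcal A,\bar{\mathbf P},\bar{\mathcal R},\bar\ell\rangle$, a latent policy $\bar\pi$, and an encoder $s\mapsto q_s\in\mathcal P(Z)$. We write $N=|Z|$. The model is *deterministic* if $q_s=\delta_{\phi(s)}$ for a map $\phi$; its transitions may still be random. As in VAE-MDPs, every model is required to satisfy the following.

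**Assumption 3.1.** *The encoder preserves labels: $q_s(z)>0$ implies $\bar\ell(z)=\ell(s)$.*

**Notations.** Unless stated otherwise, $\mathbb E$ refers to drawing $s\sim\xi$, $a\sim\pi_s$, $s'\sim\mathbf P(\cdot\mid s,a)$, and then independently $z\sim q_s$ and $z'\sim q_{s'}$. By stationarity, $(s,z)$ and $(s',z')$ have the same law. Let $K^q_s$ be the law of $(a,z')$ given $s$, and set
$$\bar K_z(a,w)=\bar\pi_z(a)\bar{\mathbf P}(w\mid z,a),\qquad r_s(a)=\pi_s(a)\mathcal R(s,a),\qquad \bar r_z(a)=\bar\pi_z(a)\bar{\mathcal R}(z,a).$$

**Local losses.** The transition, reward, and total losses are
$$L_{\mathbf P}=\mathbb E\,d_{TV}(K_s^q,\bar K_z),\qquad L_{\mathcal R}=\mathbb E\|r_s-\bar r_z\|_1,\qquad L=L_{\mathbf P}+L_{\mathcal R}.$$
We also use the policy loss and the *sample-based* transition loss,
$$L_\pi=\mathbb E\,d_{TV}(\pi_s,\bar\pi_z),\qquad \dot L_{\mathbf P}=\mathbb E\,d_{TV}\big(q_{s'},\bar{\mathbf P}(\cdot\mid z,a)\big).$$
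When the model is deterministic and $\pi_s=\bar\pi_{\phi(s)}$, the losses $L_{\mathbf P}$, $L_{\mathcal R}$, and $\dot L_{\mathbf P}$ are exactly those of Delgrange, Nowé, and Pérez (2022). Otherwise, $L_{\mathbf P}$ and $L_{\mathcal R}$ also charge the error made in distilling $\pi$. This lets us compare encoders under one fixed distribution $\xi$.

Taking marginals, and applying the triangle inequality through the measure $\pi_s(a)\bar{\mathbf P}(w\mid z,a)$, gives
$$L_\pi\le L_{\mathbf P}\le L_\pi+\dot L_{\mathbf P},\qquad\text{and}\qquad \dot L_{\mathbf P}\le L_\pi+L_{\mathbf P}\ \text{ if }\mathbf P\text{ is deterministic}.\tag{1}$$
Primes will mark the losses of a model after determinization.

The label-based bisimulation bound of VAE-MDPs extends to stochastic encoders by the same argument.

**Lemma 3.2.** *For the chains induced by $\pi$ and $\bar\pi$, we have $\mathbb E\,\tilde d(s,z)\le\gamma L_{\mathbf P}/(1-\gamma)$.*

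**The mode can fail.** Take $\mathcal S=[0,1)$, with one action and one label. The next state is uniform with probability $p$, and is $2^bs\bmod1$ otherwise. The encoder reports the first $b$ binary digits of $s$, each independently correct with probability $(1+\eta)/2$. With uniform latent transitions, the divergence of $q_{s'}$ from its prediction is at most $b\eta^2$, so $L_{\mathbf P}\le\eta\sqrt{b/2}$.

For every $\eta>0$, the mode returns the true digits. The next $b$ digits are independent of them, so the mode has $L'_{\mathbf P}\ge1-p-2^{-b}$, however the latent transitions are re-estimated.

### 3.1 Rounding the Encoder

Our procedure merges latent states that make similar predictions. Define
$$\rho(z,w)=d_{TV}(\bar K_z,\bar K_w)+\|\bar r_z-\bar r_w\|_1,\qquad c(s,w)=\sum_zq_s(z)\rho(z,w).$$
For each label $l$, choose a prior $m_l$ on the latent states with that label, and let
$$I=\mathbb E\,D_{KL}(q_s\,\|\,m_{\ell(s)}).$$
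Uniform priors give $I\le\ln N$. The best priors give the conditional mutual information $I(s;z\mid\ell(s))$. For $\beta>0$, define the distributions
$$u_s(w)\propto m_{\ell(s)}(w)\,e^{-\beta c(s,w)},\qquad v_z(w)\propto m_{\bar\ell(z)}(w)\,e^{-\beta\rho(z,w)}.$$
Draw $\omega$ once, and put
$$\phi(s)=\operatorname{pick}_\omega(u_s),\qquad g(z)=\operatorname{pick}_\omega(v_z),\qquad\bar{\mathbf P}'(\cdot\mid w,a)=g_*\bar{\mathbf P}(\cdot\mid w,a).\tag{2}$$
The latent states, labels, rewards, and policy are unchanged.

**Theorem 3.3.** *The deterministic model (2) satisfies*
$$\mathbb E_\omega L'\le(3+4\beta)L+I/\beta.$$
*In particular, if $N\ge2$ and $L\le\varepsilon$ with $\varepsilon>0$, then some deterministic model on $Z$ has*
$$L'\le3\varepsilon+4\sqrt{\varepsilon\ln N}.$$

With uniform priors, the procedure uses only the learned model.

### 3.2 A Matching Lower Bound

One might hope to remove the square root or the logarithm by allowing more latent states. This is impossible.

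**Theorem 3.4.** *For all $N\ge10$ and $\varepsilon>0$, there is a uniformly ergodic MDP with one action and zero rewards such that*

1. *some stochastic model with at most $N$ states has $L\le\varepsilon$;*
2. *every deterministic model, of any finite size, has*
$$L'_{\mathbf P}\ge\tfrac1{4320}\min\{1,\sqrt{\varepsilon\ln N}\}.$$

Since $L'\le2$ always holds, Thms. 3.3 and 3.4 give the order announced in the introduction.

Intuitively, the environment selects an edge of a hypercube, tosses a coin to choose an endpoint, and reveals a random coordinate of that endpoint. A hidden bit decides whether the toss may be postponed by one step. A stochastic encoder can ignore this bit, because it can toss the coin itself. A deterministic encoder must either track the bit or give both endpoints the same code. The second option loses the coordinates. The first is expensive because the bit is driven by a system with no nontrivial finite model of small loss.

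**Remark 1.** With $\varepsilon=1/\ln N$, the bound of Lem. 3.2 tends to zero for the stochastic models and stays away from zero for all deterministic ones. Yet sending each state to its $\tilde d$-nearest latent state gives a deterministic encoder whose expected bisimulation distance tends to zero. Accurate deterministic abstractions thus exist, but their local losses cannot certify them.

### 3.3 Bounds Independent of the Latent Size

The approximation scheme of VAE-MDPs estimates $\dot L_{\mathbf P}$ rather than $L_{\mathbf P}$. For this loss, we encode each state twice and let each code predict the successor of the other. Draw independent noises $\omega,\omega'$, and put
$$\phi(s)=\big(\operatorname{pick}_\omega(q_s),\ \operatorname{pick}_{\omega'}(q_s)\big).$$
Under action $a$, the latent state $(z_1,z_2)$ moves to
$$\Big(\operatorname{pick}_\omega\big(\bar{\mathbf P}(\cdot\mid z_2,a)\big),\ \operatorname{pick}_{\omega'}\big(\bar{\mathbf P}(\cdot\mid z_1,a)\big)\Big).$$
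Its label, reward, and policy are those of $z_1$.

**Theorem 3.5.** *This deterministic model has $N^2$ states. In expectation over $\omega,\omega'$,*
$$\dot L'_{\mathbf P}\le4\dot L_{\mathbf P},\qquad L'_{\mathcal R}=L_{\mathcal R},\qquad L'_\pi=L_\pi.$$
*If $\mathbf P$ is deterministic, then also $L'\le9L$ in expectation.*

At the other extreme, an encoder can borrow randomness from the environment. The next statement is an instance of approximate purification (Aumann et al. 1983).

**Lemma 3.6.** *If every $\mathbf P(\cdot\mid s,a)$ is atomless, then for each $\eta>0$ some deterministic model on $Z$ has $L'\le L+\eta$.*

The gap in Thm. 3.4 therefore requires transitions that are random and have atoms, such as those produced by discrete faults or random switching.

## 4 Variational Markov Decision Processes

Let $p_z=\sum_a\bar\pi_z(a)\bar{\mathbf P}(\cdot\mid z,a)$. The objective of a VAE-MDP with discrete actions is the sum of a distortion and the *rate*
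$$\mathbf R=\mathbb E\,D_{KL}(q_{s'}\,\|\,p_z).$$
When latent actions are also learned, the rate is a divergence between joint laws of a latent action and a next latent state. By data processing, it is at least the quantity above.

**Theorem 4.1.** *For every latent model, there is a deterministic model on $Z$ with*
$$\dot L'_{\mathbf P}\le56\,\mathbf R,\qquad L'_\pi+L'_{\mathcal R}\le\tfrac{10}3(L_\pi+L_{\mathcal R})+56\,\mathbf R,\qquad\mathbb E\,\tilde d(s,\phi(s))\le\frac{56\,\gamma\,\mathbf R}{1-\gamma}.$$

The reason is that, by stationarity, a small rate also makes the previous encoding predictable from the next code. Prediction in both directions forces the encodings of most states to be either close or nearly disjoint. Closeness is then an equivalence relation, and its classes serve as latent states.

**Remark 2.** The linear order is optimal for $\dot L'_{\mathbf P}$. Consider a long cycle of distinctly labeled states in which one state $s_0$ repeats with probability $\frac12$. The identity model has $\mathbf R=\xi(s_0)\ln2$, while every model has $\dot L_{\mathbf P}\ge\xi(s_0)/2$.

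## 5 Conclusion

We determined the cost of replacing a stochastic encoder by a deterministic one. For the local losses, it has order $\min\{1,\sqrt{\varepsilon\ln N}\}$, and enlarging the latent space does not reduce it. For the sample-based loss and the variational rate, linear bounds hold at every latent size. The mode gives none of these guarantees.

Our results are theoretical, and the constants are not optimized. In particular, Thm. 4.1 is informative only when $\mathbf R<1/56$, and its construction uses the law of the transitions. The procedures of Thms. 3.3 and 3.5 can be applied directly to a trained model, and evaluating them experimentally is left for future work.

## A Details on Correlated Sampling

*Proof of Lemma 2.1.* Suppose $u(z),v(z)>0$. Both picks equal $z$ exactly when $\omega_w>\omega_zM_w$ for all $w\ne z$, where
$$M_w=\max\{u(w)/u(z),\ v(w)/v(z)\}.$$
Integrating over $\omega_z$ and using $M_z=1$, this event has probability $1/\sum_wM_w$.

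For (i), use $M_w\le\max\{u(w),v(w)\}/\min\{u(z),v(z)\}$ and sum over $z$. The picks agree with probability at least $(1-d_{TV})/(1+d_{TV})\ge1-2d_{TV}$.

For (ii), we have $M_w\le e^tu(w)/u(z)$. The picks agree with probability at least $e^{-t}\ge1-t$. ∎

## B Latent Space Models

### B.1 Proof of Lemma 3.2

The labels of $s$ and $z$ agree. Let $\nu_s$ be the law of $z'$ given $s$, and let $p_z$ be the $Z$-marginal of $\bar K_z$. The triangle inequality for $W_{\tilde d}$ through $\nu_s$, together with $\tilde d\le1$, gives
$$\tilde d(s,z)\le\gamma\,\mathbb E[\tilde d(s',z')\mid s]+\gamma\,d_{TV}(\nu_s,p_z).$$
Taking expectations and using stationarity,
$$(1-\gamma)\,\mathbb E\,\tilde d(s,z)\le\gamma\,\mathbb E\,d_{TV}(\nu_s,p_z)\le\gamma L_{\mathbf P}.\tag{3}$$
∎

### B.2 Proof of Theorem 3.3

The map $\phi$ preserves labels by the choice of priors. Put
$$\mathrm{err}(s,w)=d_{TV}(K^q_s,\bar K_w)+\|r_s-\bar r_w\|_1,\qquad\mathrm{err}(s)=\sum_zq_s(z)\,\mathrm{err}(s,z),$$
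so that $\mathbb E\,\mathrm{err}(s)=L$. Averaging triangle inequalities over $q_s$ gives
$$\mathbb E\,c(s,z)\le2L,\qquad|c(s,w)-\rho(z,w)|\le c(s,z),\qquad\mathrm{err}(s,w)\le\mathrm{err}(s)+c(s,w).\tag{4}$$

**The two maps usually agree.** If $q_s(z)>0$, then $u_s$ and $v_z$ have the same support. By (4), $\ln(v_z/u_s)$ ranges in an interval of length $2\beta c(s,z)$. Lem. 2.1(ii) yields
$$\mathbb E_\omega\Pr[\phi(s)\ne g(z)]\le2\beta\,\mathbb E\,c(s,z)\le4\beta L.\tag{5}$$

**The chosen latent state is close.** By the Gibbs variational principle, $u_s$ minimizes
$$\beta\sum_wu(w)c(s,w)+D_{KL}(u\,\|\,m_{\ell(s)})$$
over $u\in\mathcal P(Z)$. Comparing with $u=q_s$ and dropping the nonnegative divergence of $u_s$,
$$\mathbb E_\omega\mathbb E\,c(s,\phi(s))\le\mathbb E\,c(s,z)+I/\beta\le2L+I/\beta.\tag{6}$$

**Combining the bounds.** Let $g$ act on the second coordinate of $\mathcal A\times Z$. The new model predicts $g_*\bar K_w$ at $w$. Since $g_*$ does not increase total variation, for fixed $\omega$, $s$, and $w$,
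$$\begin{aligned}d_{TV}(K_s^\phi,g_*\bar K_w)&\le d_{TV}(K_s^\phi,g_*K_s^q)+d_{TV}(K_s^q,\bar K_w)\\&\le\Pr[\phi(s')\ne g(z')\mid s]+d_{TV}(K_s^q,\bar K_w).\end{aligned}$$
Take $w=\phi(s)$ and add the reward error. By stationarity and (4),
$$L'\le\Pr[\phi(s)\ne g(z)]+L+\mathbb E\,c(s,\phi(s)).$$
Now (5) and (6) give the first claim. For the second, use uniform priors and $\beta=\frac12\sqrt{(\ln N)/\varepsilon}$. ∎

### B.3 A System with No Informative Finite Model

Let $Y=\mathbb R^2/\mathbb Z^2$ with Lebesgue measure $\mu$. Let $\Sigma$ consist of the four measure-preserving maps
$$\begin{pmatrix}1&\pm2\\0&1\end{pmatrix},\qquad\begin{pmatrix}1&0\\\pm2&1\end{pmatrix}.$$

**Lemma B.1.** *Let $h\colon Y\to Z$ and $f\colon Z\times\Sigma\to Z$, with $Z$ finite. Let $\delta=\Pr[h(Ty)\ne f(h(y),T)]$, where $y\sim\mu$ and $T$ is uniform in $\Sigma$. Then some fiber of $h$ has measure at least $1-30\delta$.*

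*Proof.* On $L^2(Y\times Y)$, define $A\Phi=\frac14\sum_T\Phi\circ(T\times T)$. We first recall why
$$\langle\Phi,A\Phi\rangle\le\tfrac{\sqrt3}2\|\Phi\|^2\quad\text{whenever }\textstyle\int\Phi=0.\tag{7}$$
The set $\Sigma$ is closed under transposition. It consists of two free generators of a free group and their inverses (Sanov 1947). In the Fourier basis, $4A$ acts on mean-zero functions as the adjacency operator of the Schreier graph of this group on $(\mathbb Z^2\times\mathbb Z^2)\setminus\{0\}$.

Each stabilizer fixes a nonzero vector, so it is trivial or infinite cyclic. Each component of the graph is therefore $4$-regular with at most one cycle. Orient its edges towards and around the cycle, or towards an end if there is no cycle. Every vertex then has one outgoing and three incoming edges. Summing
$$2|\hat\Phi(i)\hat\Phi(j)|\le\sqrt3\,|\hat\Phi(i)|^2+|\hat\Phi(j)|^2/\sqrt3$$
over the edges $i\to j$ proves (7).

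Now let $C_z$ be the fibers of positive measure, with $\mu_z=\mu(C_z)$ and $\mu^*=\max_z\mu_z$. Take
$$\Phi=\sum_z\mu_z^{-1/2}\,\mathbf 1_{C_z\times C_z}.$$
Then $\|\Phi\|=1$ and $(\int\Phi)^2=(\sum_z\mu_z^{3/2})^2\le\mu^*$. Applying (7) to $\Phi-\int\Phi$ gives
$$\langle\Phi,A\Phi\rangle\le1-\big(1-\tfrac{\sqrt3}2\big)(1-\mu^*).\tag{8}$$

For a lower bound, let $\delta_T$ be the error probability for a fixed $T$, and let $p_T(z,w)=\mu(C_z\cap T^{-1}C_w)$. The set
$$M_T=\{(z,w):f(z,T)=w,\ f(w,T^{-1})=z\}$$
is the graph of a partial bijection, so $\sum_{M_T}\sqrt{\mu_z\mu_w}\le1$. Also $p_T(M_T)\ge1-\delta_T-\delta_{T^{-1}}$, because $T$ preserves $\mu$. By Cauchy-Schwarz,
$$\langle\Phi,\Phi\circ(T\times T)\rangle=\sum_{z,w}\frac{p_T(z,w)^2}{\sqrt{\mu_z\mu_w}}\ge p_T(M_T)^2\ge1-2\delta_T-2\delta_{T^{-1}}.$$
Thus $\langle\Phi,A\Phi\rangle\ge1-4\delta$. With (8), this gives $1-\mu^*\le4\delta/(1-\sqrt3/2)\le30\delta$. ∎

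### B.4 Proof of Theorem 3.4

Set
$$n=\lfloor\log_{10}N\rfloor\ge\tfrac15\ln N,\qquad\lambda=\tfrac13\min\{1,\sqrt{\varepsilon\ln N}\}.$$
Let $\mathsf V=\{0,1\}^n$. Let $\mathsf E$ be the set of edges of this cube, written as words in $\{0,1,*\}^n$ with exactly one star. Let $\mathsf O=\{\bot\}\cup(\{1,\dots,n\}\times\{0,1\})$. Split $Y$ into halves $Y^+$ and $Y^-$ of measure $\frac12$.

**The environment.** We first define a periodic kernel $\mathbf P_0$ with four phases. In the table, $y\in Y$, $T\in\Sigma$, $e\in\mathsf E$, $v\in\mathsf V\cup\mathsf E$, and $o\in\mathsf O$.

| Phase | State | Next state |
|---|---|---|
| 0 | $y$ | $(T,e,Ty)$, with $T$ and $e$ independent and uniform. |
| 1 | $(T,e,y)$ | $(v,y)$. With probability $\lambda\mathbf 1[y\in Y^-]$, $v=e$. Otherwise $v$ is a uniform endpoint of $e$. |
| 2 | $(v,y)$ | $(o,y)$. With probability $1-\lambda$, $o=\bot$. Otherwise $o=(j,v_j)$ for a uniform $j$, with a star replaced by a fair bit. |
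| 3 | $(o,y)$ | $y$. |

The label records the phase, together with $T$ in phase 1 and $o$ in phase 3. Since $\mu\mathbf P_0^4=\mu$, the measure $\xi=\frac14\sum_{i=0}^3\mu\mathbf P_0^i$ is stationary. The MDP of the theorem has kernel
$$\mathbf P(\cdot\mid s)=\tfrac12\mathbf P_0(\cdot\mid s)+\tfrac12\xi.$$
From any state, its law after $t$ steps is within $2^{-t}$ of $\xi$ in total variation.

**The stochastic model.** The encoder forgets $y$ and, in phase 2, replaces an edge by a uniform endpoint. This uses
$$1+4n2^{n-1}+2^n+(2n+1)\le10^n\le N$$
latent states. Let $\bar{\mathbf P}_0$ follow the table with $y$ omitted, always choosing an endpoint in phase 1.

Its prediction for $\mathbf P_0$ is exact except at the phase-2 states with $v\in\mathsf E$. These have $\xi$-measure $\lambda/8$, and the error at each is $\lambda/(2n)$. For $\mathbf P$, mix $\bar{\mathbf P}_0$ equally with the marginal law of $z$. The resulting loss is $\lambda^2/(32n)\le\varepsilon$.

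**Deterministic models of $\mathbf P_0$.** Fix any finite label-preserving encoder $\phi$ and any latent kernel $\bar{\mathbf P}$. Let $s_0\sim\mu,s_1,\dots,s_4$ be a run of $\mathbf P_0$, and put
$$\theta_i=\mathbb E\,d_{TV}\big(\phi_*\mathbf P_0(\cdot\mid s_i),\ \bar{\mathbf P}(\cdot\mid\phi(s_i))\big),\qquad\theta=\theta_0+\theta_1+\theta_2+\theta_3.$$
The transition loss is $\theta/4$. We show that $\theta\ge\lambda/90$.

*Step 1: one code covers most of phase 0.* Let $h$ be the restriction of $\phi$ to phase 0. Start a latent run $w_0,\dots,w_4$ of $\bar{\mathbf P}$ at $w_0=h(s_0)$. As long as it agrees with the encoded run, couple $w_{i+1}$ maximally with $\phi(s_{i+1})$; afterwards, continue independently. The runs disagree with probability at most $\theta$. Moreover, the law of the latent run given $s_0$ depends only on $h(s_0)$.

Given $s_0=y$, the label of $\phi(s_1)$ and the code $\phi(s_4)$ have joint law
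$$\nu_y=\tfrac14\sum_T\delta_{(T,\,h(Ty))}.$$
Hence there are laws $\kappa_z$ with $\mathbb E\,d_{TV}(\nu_y,\kappa_{h(y)})\le\theta$. Let $\tilde y$ be a conditionally independent copy of $y$ given $h(y)$. Then
$$\Pr[h(Ty)\ne h(T\tilde y)]=\mathbb E\,d_{TV}(\nu_y,\nu_{\tilde y})\le2\theta.$$
In each fiber, choose a value $y_z$ of $\tilde y$ that does at least as well as the average, and put $f(z,T)=h(Ty_z)$. Lem. B.1 gives a code $z_0$ with $\mu(h=z_0)\ge1-60\theta$. Consequently,
$$\mathbb E_{y\sim\mu}\,d_{TV}\big(\phi_*\mathbf P_0(\cdot\mid y),\ \bar{\mathbf P}(\cdot\mid z_0)\big)\le61\theta.\tag{9}$$

*Step 2: phase-1 codes barely distinguish the two halves.* Define
$$G=\{z:\ |\bar{\mathbf P}(w\mid z)-\tfrac12|<\lambda/4\text{ for some }w\}.$$
Let $\alpha_\pm$ be the probability that $\phi(s_1)\in G$ and the torus coordinate of $s_1$ lies in $Y^\pm$. Let $G_T\subseteq G$ consist of the codes with the phase-1 label $T$, and let $\chi=\mathbf 1_{Y^+}-\mathbf 1_{Y^-}$.

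The sets $G_T$ are disjoint, and $\mathbb E_y\,\chi(Ty)=0$ for each $T$. So (9) gives
$$\alpha_+-\alpha_-=\sum_T\mathbb E_y\Big[\chi(Ty)\big(\phi_*\mathbf P_0(G_T\mid y)-\bar{\mathbf P}(G_T\mid z_0)\big)\Big]\le122\,\theta.\tag{10}$$

*Step 3: separating endpoints is costly.* Call $(e,y)$ *separated* if the endpoints $x,x'$ of $e$ satisfy $\phi(x,y)\ne\phi(x',y)$. Let $\sigma$ be the probability that $y\in Y^+$ and $(e,y)$ is separated, for independent uniform $e$ and $y$. This is also the joint law of these two coordinates in $s_1=(T,e,y)$.

If $y\in Y^-$, the probability of each next code lies in
$$\{0,\ \lambda,\ \tfrac{1-\lambda}2,\ \tfrac{1+\lambda}2,\ 1-\lambda,\ 1\}.$$
Since $\lambda\le\frac13$, each of these numbers differs from $\frac12$ by at least $\lambda/2$. The error at $s_1$ is thus at least $\lambda/4$ whenever $\phi(s_1)\in G$.

If $y\in Y^+$ and $(e,y)$ is separated, some next code has probability exactly $\frac12$. The error is then at least $\lambda/4$ whenever $\phi(s_1)\notin G$. By (10),
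$$\theta_1\ge\tfrac\lambda4(\alpha_-+\sigma-\alpha_+)\ge\tfrac\lambda4(\sigma-122\,\theta).\tag{11}$$

*Step 4: merging endpoints is costly.* Fix $y\in Y^+$, so that the first coordinate of $s_2$ is a uniform vertex $x$. Let $b_x(j,i)$ be the probability that $\bar{\mathbf P}(\cdot\mid\phi(x,y))$ assigns to the phase-3 label $(j,i)$. Comparing the laws of the next label, the error at $(x,y)$ is at least $\sum_jt(x,j)$, where
$$t(x,j)=\tfrac12\big(|\lambda/n-b_x(j,x_j)|+b_x(j,1-x_j)\big).$$
If $x$ and $x'$ differ only in coordinate $j$ and have the same code, then $b_x=b_{x'}$, and hence $t(x,j)+t(x',j)\ge\lambda/n$. The cube has $n/2$ edges per vertex. The mean error over $x$ is therefore at least $\lambda/2$ times the fraction of edges that are not separated. Integrating over $Y^+$,
$$\theta_2\ge\tfrac\lambda2\big(\tfrac12-\sigma\big)\ge\tfrac\lambda4\big(\tfrac12-\sigma\big).\tag{12}$$

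Adding (11) and (12) gives $\theta\ge\lambda/8-\frac{61}2\lambda\theta$. Since $\lambda\le\frac13$, we obtain $\theta\ge\lambda/90$. Every deterministic model of $\mathbf P_0$ thus has transition loss at least $\lambda/360$.

**Deterministic models of $\mathbf P$.** Suppose a model with encoder $\phi$ has loss $L'_{\mathbf P}$ for $\mathbf P$. Let $s\sim\xi$, and let $\tilde s$ be a conditionally independent copy given $\phi(s)$. The reset terms cancel, so
$$\mathbb E\,d_{TV}\big(\phi_*\mathbf P_0(\cdot\mid s),\phi_*\mathbf P_0(\cdot\mid\tilde s)\big)=2\,\mathbb E\,d_{TV}\big(\phi_*\mathbf P(\cdot\mid s),\phi_*\mathbf P(\cdot\mid\tilde s)\big)\le4L'_{\mathbf P}.$$
By convexity, averaging $\phi_*\mathbf P_0$ over each fiber gives a model of $\mathbf P_0$ with loss at most $4L'_{\mathbf P}$. Hence $L'_{\mathbf P}\ge\lambda/1440$, as claimed. ∎

### B.5 Proof of Theorem 3.5

Fix $(s,a,s')$ and write $\phi(s)=(z_1,z_2)$. The code $z_2$ has law $q_s$ and is independent of $\omega$. Condition on it and apply Lem. 2.1(i). The first coordinate of $\phi(s')$ is mispredicted with probability at most
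$$2\sum_zq_s(z)\,d_{TV}\big(q_{s'},\bar{\mathbf P}(\cdot\mid z,a)\big).$$
The same holds for the second coordinate. The new latent transitions are deterministic, so $\dot L'_{\mathbf P}$ is the probability of a misprediction. Its mean is therefore at most $4\dot L_{\mathbf P}$.

The reward and policy losses are preserved in expectation because $z_1$ has law $q_s$. If $\mathbf P$ is deterministic, (1) bounds the mean of $L'$ by
$$L_\pi+4(L_\pi+L_{\mathbf P})+L_{\mathcal R}\le9L.$$
∎

### B.6 Proof of Lemma 3.6

Take nested finite partitions $\mathcal B_k$ of $\mathcal S$ that separate points. For an atomless probability measure $\nu$, we have $\max_{B\in\mathcal B_k}\nu(B)\to0$. Otherwise, König's lemma would give nested cells whose intersection is a point of positive measure.

Give each cell $B\in\mathcal B_k$ an independent uniform variable $U_B$. For $s\in B$, let $\phi(s)$ be the $U_B$-quantile of $q_s$, for a fixed ordering of $Z$. Keep the rest of the model. Since $\phi(s)$ has law $q_s$,
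$$\mathbb E_UL'\le L+\mathbb E_U\mathbb E\,d_{TV}(K_s^\phi,K_s^q).$$
Each entry $K_s^\phi(a,w)$ has mean $K_s^q(a,w)$. It is a sum of independent terms, one per cell, with values in $[0,\mathbf P(B\mid s,a)]$. Its variance is thus at most $\max_B\mathbf P(B\mid s,a)$, which tends to zero. Dominated convergence concludes the proof. ∎

## C Details on Variational MDPs

*Proof of Theorem 4.1.* We may assume $\mathbf R<\infty$.

**Backward prediction.** Let $b_w$ be the law of $z$ given $z'=w$, chosen arbitrarily if that event is null. Stationarity gives $H(z\mid z')=H(z'\mid z)$ and $H(z\mid s)=H(z'\mid s')$. Therefore
$$\begin{aligned}\mathbb E\,D_{KL}(q_s\,\|\,b_{z'})&=H(z\mid z')-H(z\mid s)=H(z'\mid z)-H(z'\mid s')\\&\le\mathbb E[-\ln p_z(z')]-H(z'\mid s')=\mathbf R.\end{aligned}$$
Define
$$J(s,s')=\sum_zq_s(z)D_{KL}(q_{s'}\,\|\,p_z)+\sum_wq_{s'}(w)D_{KL}(q_s\,\|\,b_w).$$
Call a pair *good* if $J\le\frac1{14}$. Since $\mathbb EJ\le2\mathbf R$, a transition fails to be good with probability at most $28\mathbf R$.

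**A gap between encodings.** Let $(s,s')$ and $(t,t')$ be good. Put $x=d_{TV}(q_s,q_t)$ and $y=d_{TV}(q_{s'},q_{t'})$. For every $z$, Pinsker's inequality and the triangle inequality give
$$D_{KL}(q_{s'}\,\|\,p_z)+D_{KL}(q_{t'}\,\|\,p_z)\ge y^2.$$
Weight this by $\min\{q_s(z),q_t(z)\}$, whose sum is $1-x$. Treating the backward terms in the same way,
$$F:=(1-x)y^2+(1-y)x^2\le J(s,s')+J(t,t')\le\tfrac17.$$
This excludes three cases.

- If $\frac25\le x\le\frac12$, then $F\ge\frac12y^2+\frac4{25}(1-y)\ge\frac{92}{625}>\frac17$.
- If $\frac12\le x\le\frac45$, then $F\ge\frac15y^2+\frac14(1-y)\ge\frac{11}{64}>\frac17$.
- If $x<\frac25$ and $y>\frac45$, then $F\ge\frac{48}{125}>\frac17$.

Since $F$ is symmetric,
$$\text{either }x,y<\tfrac25,\quad\text{or }x,y>\tfrac45.\tag{13}$$

**The encoder.** Let $\mathcal S^\star$ be the Borel set of states from which the transition is good with positive probability. Its complement has measure at most $28\mathbf R$. On $\mathcal S^\star$, write $s\approx t$ if $d_{TV}(q_s,q_t)<\frac25$. By (13) and the triangle inequality, $\approx$ is an equivalence relation, and its classes are Borel. Equivalent states have overlapping encodings, so they have the same label.

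For each class $C$, choose a good pair $(s,s')$ with $s\in C$. By Pinsker's inequality, some $z_C$ in the support of $q_s$ satisfies
$$d_{TV}(q_{s'},p_{z_C})\le1/\sqrt{28}<\tfrac15.$$
If two classes received the same latent state, their chosen pairs would have $y<\frac25$, and hence $x<\frac25$ by (13). So $C\mapsto z_C$ is injective. Define $\phi=z_C$ on $C$, and let $\phi(s)$ be a mode of $q_s$ outside $\mathcal S^\star$. This encoder preserves labels.

**Transitions.** By (13), all good pairs that start in a class $C$ and end in $\mathcal S^\star$ end in one class $C'$. Put $f(z_C)=z_{C'}$, and define $f$ arbitrarily wherever this does not determine it. Let $\bar{\mathbf P}'(\cdot\mid z,a)=\delta_{f(z)}$.

Almost every good transition starts in $\mathcal S^\star$. If it also ends there, it is predicted correctly. By stationarity,
$$\dot L'_{\mathbf P}=\Pr[\phi(s')\ne f(\phi(s))]\le28\mathbf R+28\mathbf R.$$
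Since $\bar{\mathbf P}'$ does not depend on the action, the middle term of (3) for the new model equals $\gamma\dot L'_{\mathbf P}$. This gives the bisimulation bound.

**Rewards and policy.** Put
$$D(s,z)=d_{TV}(\pi_s,\bar\pi_z)+\|r_s-\bar r_z\|_1,\qquad D(s)=\sum_zq_s(z)D(s,z),$$
so that $\mathbb ED(s)=L_\pi+L_{\mathcal R}$. If $s\approx t$, their encodings share mass at least $\frac35$. Averaging the triangle inequality over the shared mass gives
$$d_{TV}(\pi_s,\pi_t)+\|r_s-r_t\|_1\le\tfrac53\big(D(s)+D(t)\big).$$
In each class $C$ of positive measure, choose $t_C$ with $D(t_C)\le\mathbb E[D(s)\mid s\in C]$. Give $z_C$ the policy and rewards of $t_C$.

The contribution of $\mathcal S^\star$ to $L'_\pi+L'_{\mathcal R}$ is then at most $\frac{10}3(L_\pi+L_{\mathcal R})$. Every other state has error at most $2$, so the complement contributes at most $56\mathbf R$. ∎
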